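# Strong duality for nearly convex problems in which every constraint has its own constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems whose objective and constraint functions are nearly convex on a common domain, in the sense of Green, Gustin and Aleman, with constants $\alpha_1,\dots,\alpha_m$. For every $m$ we determine the tuples of constants for which a Slater type condition alone guarantees strong Lagrange duality. A gap is possible exactly when the variety defined by the algebraic relations among the constants has a subvariety with three explicit properties. One of them is the existence of a point whose coordinates are algebraic integers. The same criterion decides whether the Slater condition forces the Fenchel and Fenchel-Lagrange dual values to agree. On the ring of integers of a real Galois number field other than $\mathbb Q$, the least number of scalar constraints in a nearly convex Slater problem with a gap is one less than the covering number of the Galois group.

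**Key Words.** Nearly convex function, strong duality, integral point, covering number of a group.

## 1. Introduction

A set is nearly convex if it is closed under convex combinations with one fixed weight, called its constant (Green and Gustin, Ref. 1). A function is nearly convex if its epigraph is (Aleman, Ref. 2). Boţ, Kassay and Wanka (Ref. 3) studied the Lagrange, Fenchel and Fenchel-Lagrange duals $(D_L)$, $(D_F)$, $(D_{FL})$ of a problem $(P)$ with such data. They proved $v(D_F)=v(D_{FL})$ under a Slater type condition, with one constant shared by all constraints. They also proved that all four values agree if, in addition, the feasible set and the epigraph of the objective have relative interior points. Their Remark 3.2 observes that the objective may then have a different constant.

This remark suggests a question. *If every constraint has its own constant and no interior points are assumed, when does the Slater condition still give strong duality?* In particular, how many nearly convex constraints can a given domain carry before a gap appears?

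On a convex domain there is no difficulty. By Kuhn's theorem (Ref. 4), a real-valued nearly convex function on such a domain also has the constant $1/2$. On a nonconvex domain a common constant need not exist. Frenk and Kassay (Refs. 5 and 6) obtain Lagrange duality whenever the closure of the joint epirange of the data is convex, but with several constants this convexity is the point in question. The multiplier rule of Páles (Ref. 7) uses the same operation and weights for all functions. Minimax theorems for $t$-convexlike functions (see Bachir, Ref. 8) likewise use one constant for the whole family.

We answer the question for every finite tuple $\alpha$ of constants. Let $V\subseteq\mathbb C^m$ be the set of points satisfying all polynomial relations over $\mathbb Q$ that $\alpha$ satisfies. A gap is possible if and only if $V$ has a subvariety $W$, defined and irreducible over $\mathbb Q$, such that:

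- $W$ has a point whose coordinates are algebraic integers;
- the points of $W$ lying in $[0,1]^m$ or sharing a coordinate with $\alpha$ are Zariski dense in $W$;
- $\dim W\ge2$, or some $\alpha_i$ is algebraic.

For algebraic constants this becomes a covering condition on field embeddings. On the ring of integers of a real Galois field $K\neq\mathbb Q$, it shows that all nearly convex Slater problems with scalar constraints have strong duality exactly when the Galois group is cyclic. It also shows that if strong duality always holds there with five constraints, then it always holds with six.

Several ingredients are classical. The description of the hull of two points by integer polynomials, and the role of conjugates lying in $(0,1)$, appear for one parameter in Pinch (Ref. 9) and in Fenner, Green and Homer (Ref. 10). Our support lemma follows the idea of Rodé (Ref. 11) and Kuhn. We also use approximation by integer polynomials (Ref. 12) and Rumely's local-global principle (Refs. 13 and 14).

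Section 2 formulates the problem and the criterion and collects auxiliary results. Section 3 proves the classification and derives its consequences. Section 4 contains concluding remarks.

## 2. The optimization problem and its constants

### 2.1. Problem formulation

Let $0<t<1$. A set $S$ is *$t$-convex* if $tS+(1-t)S\subseteq S$. A function $h:S\to\mathbb R^k$ on such a set is *$t$-convex* with respect to a closed convex cone $C$ if
$$th(x)+(1-t)h(y)-h(tx+(1-t)y)\in C\qquad\forall x,y\in S.$$
For scalar functions we take $C=[0,\infty)$.

For $\emptyset\ne X\subseteq\mathbb R^n$, $f:X\to\mathbb R$ and $g:X\to\mathbb R^k$, consider
$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\in-C\}.$$
Let $C^*$ be the dual cone and $f^*(p)=\sup_{x\in X}[p^Tx-f(x)]$. The duals studied in Ref. 3 are
$$(D_L)\qquad\sup_{q\in C^*}\inf_{x\in X}[f(x)+q^Tg(x)],$$
$$(D_F)\qquad\sup_{p\in\mathbb R^n}\{-f^*(p)+\inf_{x\in G}p^Tx\},$$
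$$(D_{FL})\qquad\sup_{p\in\mathbb R^n,\ q\in C^*}\{-f^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)]\}.$$
Both $v(D_L)$ and $v(D_F)$ lie between $v(D_{FL})$ and $v(P)$.

Throughout, $\alpha=(\alpha_1,\dots,\alpha_m)\in(0,1)^m$ is fixed.

**Definition 2.1.** The problem $(P)$ is *of type $\alpha$* if:

- $X$ is $\alpha_i$-convex for every $i$;
- $f$ is $\alpha_j$-convex for some $j$;
- $g=(g_1,\dots,g_m)$ and $C=C_1\times\dots\times C_m$, where $g_i:X\to\mathbb R^{k_i}$ is $\alpha_i$-convex with respect to the closed convex cone $C_i$.

By the *Slater condition* we mean
$$g(X)\subseteq \operatorname{lin}(C)\quad\text{and}\quad g(\hat x)\in-\operatorname{ri}(C)\ \text{ for some }\hat x\in X.\tag{1}$$
This is equivalent to conditions (13) and (14) of Ref. 3 taken together. For scalar constraints it is strict feasibility.

### 2.2. Obstructions

Write $T=(T_1,\dots,T_m)$ and $\mathbb I=[0,1]^m$. Let $Z(\mathfrak b)\subseteq\mathbb C^m$ be the zero set of a polynomial ideal $\mathfrak b$. Put
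$$\mathfrak a=\{P\in\mathbb Z[T]:P(\alpha)=0\},\qquad V=Z(\mathfrak a),$$
$$E=V\cap\mathbb I,\qquad Y=\{\xi\in V:\xi_i=\alpha_i\text{ for some }i\}.$$
Let $J$ be the ideal of real polynomials vanishing on $Y$.

**Definition 2.2.** An *obstruction* for $\alpha$ is an algebraic set $W\subseteq V$, defined and irreducible over $\mathbb Q$, such that:

(O1) $W$ has a point whose coordinates are algebraic integers;

(O2) $W\cap(E\cup Y)$ is Zariski dense in $W$, the Zariski topology being taken over $\mathbb C$;

(O3) $\dim W\ge2$, or some $\alpha_i$ is algebraic.

For the next two lemmas, let $W\subseteq V$ be any nonempty algebraic set defined and irreducible over $\mathbb Q$. Let $\mathfrak p\supseteq\mathfrak a$ be its ideal in $\mathbb Z[T]$. Put $B=\mathbb Z[T]/\mathfrak p$, let $\beta_i$ be the class of $T_i$, and let $F$ be the fraction field of $B$. Finally, put
$$R_i=\mathbb R[T]/(\mathfrak p,\ T_i-\alpha_i).$$

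**Lemma 2.1.** The real polynomials vanishing on $W$ form the ideal $\mathfrak p\mathbb R[T]$. Suppose that $\alpha_i$ is algebraic or $\beta_i$ is transcendental, as is always the case when $W=V$. Then:

(i) elements of $B\otimes\mathbb Q$ that are linearly independent over $\mathbb Q(\beta_i)$ have $\mathbb R$-linearly independent images in $R_i$;

(ii) a real polynomial vanishing on $W\cap\{\xi_i=\alpha_i\}$ has image $0$ in $R_i$.

**Proof.** In characteristic zero, a domain over a field stays reduced under extension of that field. The first assertion therefore follows from the Nullstellensatz.

Under the additional hypothesis, $\beta_i\mapsto\alpha_i$ embeds $\mathbb Q(\beta_i)$ in $\mathbb R$, because $\mathfrak a\subseteq\mathfrak p$. We then have
$$R_i=\mathbb Q(\beta_i)[\beta_1,\dots,\beta_m]\otimes_{\mathbb Q(\beta_i)}\mathbb R.$$
This gives (i). It also shows that $R_i\otimes_{\mathbb R}\mathbb C$ is reduced, which gives (ii). □

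We use Rumely's theorem (Ref. 13) in the form given by Moret-Bailly (Ref. 14). *Let $\mathcal O$ be the ring of integers of a number field. An integral scheme that is separated, of finite type and surjective over $\operatorname{Spec}\mathcal O$, with geometrically irreducible generic fibre, has a point over the ring $\overline{\mathbb Z}$ of all algebraic integers.*

**Lemma 2.2.** Let $B'$ be the integral closure of $B$ in $F$. The following are equivalent:

(i) $W$ satisfies (O1);

(ii) $B$ is a free abelian group;

(iii) every element of $B'$ that is algebraic over $\mathbb Q$ is an algebraic integer.

**Proof.** Let $K$ be the algebraic closure of $\mathbb Q$ in $F$. It is a number field, and its ring of integers $\mathcal O$ lies in $B'$. Recall that $B'$ is a finite $B$-module.

Assume (i). A homomorphism $B\to\overline{\mathbb Z}$ extends to $B'\to\overline{\mathbb Z}$. The extension is injective on $B'\cap K$, so (iii) holds.

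Assume (ii). Choose $0\ne c\in B$ with $cB'\subseteq B$. Then $c(B'\cap K)$ is a subgroup of finite rank in a free abelian group. Hence the ring $B'\cap K$ is a finite $\mathbb Z$-module, and (iii) holds.

Assume (iii). The map $\operatorname{Spec}B'\to\operatorname{Spec}\mathcal O$ is surjective. Otherwise $\mathfrak qB'=B'$ for some maximal ideal $\mathfrak q$, and a generator of a principal power of $\mathfrak q$ would be invertible in $B'\cap K=\mathcal O$. The generic fibre is geometrically irreducible because $K$ is algebraically closed in $F$.

Given $0\ne b\in B$, remove from $\operatorname{Spec}B'$ the closure of the zero set of $b$ in the generic fibre. The fibres of $\operatorname{Spec}B'$ have dimension $\dim W$, and those of the removed set have smaller dimension. The remaining scheme is therefore still surjective over $\operatorname{Spec}\mathcal O$. Rumely's theorem gives a homomorphism $B\to\overline{\mathbb Z}$ that does not annihilate $b$. This proves (i).

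The image of each such homomorphism is a free abelian group of finite rank. Thus $B$ embeds in a countable product of copies of $\mathbb Z$. Countable subgroups of this product are free by the Baer-Specker theorem (Ref. 15, Section 19). This proves (ii). □

### 2.3. The hull of two points

Let $H$ be the smallest subset of $\mathbb R$ that contains $0$ and $1$ and is $\alpha_i$-convex for every $i$. It is countable and dense in $[0,1]$. Induction gives two further facts:

- Every $z\in H$ equals $P(\alpha)$ for some $P\in\mathbb Z[T]$ with $0\le P\le1$ on $\mathbb I$.
- If $X$ is $\alpha_i$-convex for every $i$, then $zx+(1-z)y\in X$ for all $x,y\in X$ and $z\in H$.

Put $\mathcal H=\{P\in\mathbb Z[T]:P(\alpha)\in H\}$. For $\nu\in\{0,\dots,N\}^m$, let
$$b_\nu=\prod_iT_i^{\nu_i}(1-T_i)^{N-\nu_i},\qquad w_\nu=\prod_i\binom N{\nu_i}.$$
The $b_\nu$ form a $\mathbb Z$-basis of the integer polynomials of degree at most $N$ in each variable, and $\sum w_\nu b_\nu=1$.

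Apply each of the $m$ convex combinations for $N$ rounds to $2^{mN}$ entries equal to $0$ or $1$. Exactly $w_\nu$ entries receive the weight $b_\nu$, evaluated at $\alpha$. Hence
$$\sum_\nu c_\nu b_\nu\in\mathcal H\qquad\text{whenever } c_\nu\in\mathbb Z,\ 0\le c_\nu\le w_\nu.\tag{2}$$

By Bernstein's positivity theorem, a real polynomial that is positive on $\mathbb I$ has positive coefficients in this basis for all large $N$. Applying this to $P$ and $1-P$ and using (2), we get
$$P\in\mathbb R[T],\quad 0<P<1\text{ on }\mathbb I\quad\Longrightarrow\quad P\in\operatorname{conv}\mathcal H.\tag{3}$$

Put $t_i=T_i(1-T_i)$, and $\pi(u)=\sum_it_iu_i$ for $u\in\mathbb R[T]^m$. We call $u$ *admissible at* $\xi\in\mathbb I$ if $u_i(\xi)>0$ for every $i$ and $\pi(u)(\xi)<1$.

**Lemma 2.3.** Let $Q\in\mathbb R[T]$ be nonnegative on $\mathbb I$, and let $u$ be admissible at the zeros of $Q$ in $\mathbb I$. Then $u+Qr$ is admissible on all of $\mathbb I$ for some $r\in\mathbb Z[T]^m$.

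**Proof.** For each $\xi\in\mathbb I$, the constant vectors $r$ that make $u+Qr$ admissible at $\xi$ form a nonempty convex set. Each of them also works near $\xi$. At a vertex of $\mathbb I$ all $t_i$ vanish, so this set contains an integer vector. A partition of unity now gives a continuous $r:\mathbb I\to\mathbb R^m$, integer-valued at the vertices, that satisfies the strict inequalities everywhere.

It remains to approximate $r$ uniformly by integer polynomials, which is done by Kantorovich's rounding argument (see Ref. 12). The Bernstein polynomials $\sum r(\nu/N)w_\nu b_\nu$ converge uniformly to $r$. Round their coefficients $r(\nu/N)w_\nu$ to integers. Nothing changes when $\nu/N$ is a vertex. All other indices have $w_\nu\ge N$, so the error in each component is at most $1/N$. □

**Lemma 2.4.** If $u\in\mathbb Z[T]^m$ is admissible on $E$, then $\pi(u)\in\mathcal H$.

**Proof.** Apply Lemma 2.3 with $Q$ the sum of the squares of a finite set of generators of $\mathfrak a$. This does not change $\pi(u)(\alpha)$, so we may assume that $u$ is admissible on $\mathbb I$.

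For large $N$, the polynomials $u_i$ and $1-\pi(u)$ have nonnegative coefficients in the basis $(b_\nu)$. After increasing $N$, so does $\pi(u)$. Now apply (2). □

**Lemma 2.5.** Let $\varphi:H\to\mathbb R$ be $\alpha_i$-convex. Let $u\in\mathbb Z[T]^m$ be admissible on $E$, and put $z=\pi(u)(\alpha)$. There is a linear functional $\ell$ on $\mathbb R[T]$, vanishing on $J$, such that
$$\varphi(P(\alpha))\ge\varphi(z)+\ell(P-\pi(u))\qquad\forall P\in\mathcal H.$$

**Proof.** Write $a=\alpha_i$ and $\theta=a(1-a)$. Let $\delta=d(\alpha)$ with $d\in\mathbb Z[T]$. Since $0\le t_i\le1/4$ on $E$, adding $t_i^{l-1}d$ to $u_i$ preserves admissibility for large $l$. By Lemma 2.4, $z+\theta^l\delta\in H$ for all large $l$.

Put $\Delta(\delta)=\varphi(z+\delta)-\varphi(z)$ whenever $z+\delta\in H$. For such $\delta$ we have $\Delta(a\delta)\le a\Delta(\delta)$ and $\Delta((1-a)\delta)\le(1-a)\Delta(\delta)$. Therefore
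$$p(\delta)=\lim_{l\to\infty}\theta^{-l}\Delta(\theta^l\delta)\in[-\infty,\infty)$$
exists as a decreasing limit for every $\delta\in\mathbb Z[\alpha]$, and $p\le\Delta$ wherever $\Delta$ is defined. Moreover $p(0)=0$, $p(\theta\delta)=\theta p(\delta)$, and $p$ satisfies the $a$-convexity inequality. It follows that
$$\theta p(\delta+\delta')\le a\,p((1-a)\delta)+(1-a)\,p(a\delta')\le\theta p(\delta)+\theta p(\delta').$$
Thus $p$ is subadditive. It is finite because $0\le p(\delta)+p(-\delta)$.

The function $\delta\mapsto\lim_l p(l\delta)/l$ is at most $p$ and extends to a sublinear function on the $\mathbb Q$-vector space $\mathbb Q[\alpha]$. The Hahn-Banach theorem over $\mathbb Q$ gives an additive $\ell_0\le p$. Since
$$-p(-\delta)\le a^{-l}\ell_0(a^l\delta)\le p(\delta),$$
we may take a Banach limit in $l$. The result is an additive $\ell_1\le p$ with $\ell_1(a\delta)=a\ell_1(\delta)$.

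Extend $P\mapsto\ell_1(P(\alpha))$ linearly from $\mathbb Z[T]$ to $\mathbb R[T]$, and call the extension $\ell$. It satisfies the required inequality. It vanishes on $\mathfrak a\mathbb R[T]$ and on $(T_i-\alpha_i)\mathbb R[T]$. By Lemma 2.1(ii) with $W=V$, it vanishes on $J$. □

## 3. Strong duality for problems with several constants

We first study approximation by integer polynomials. In the absence of an obstruction, this yields a point at which all the convexity inequalities hold approximately. We then construct a gap from an obstruction and prove the main theorem.

### 3.1. Approximation by integer polynomials

Write $\|P\|_S$ for the supremum of $|P|$ on $S$, with value $0$ if $S=\emptyset$. For compact $S\subseteq\mathbb R^m$ and an ideal $\mathfrak b\subseteq\mathbb R[T]$, the Stone-Weierstrass theorem gives
$$\inf_{b\in\mathfrak b}\|P-b\|_S=\|P\|_{S\cap Z(\mathfrak b)}.\tag{4}$$

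Give $\mathbb R[T]$ the topology $\tau$ generated by $\|\cdot\|_E$ and by *all* seminorms that vanish on $J$. This topology need not be Hausdorff. Multiplication by a fixed polynomial is continuous.

Let $\Lambda$ be the $\tau$-closure of $\mathbb Z[T]$, and let $\mathfrak g$ be the largest real linear subspace contained in $\Lambda$. Since $\Lambda$ is a closed $\mathbb Z[T]$-module, $\mathfrak g$ is a closed ideal of $\mathbb R[T]$. It contains $\mathfrak a$, on which all the seminorms vanish. Hence $Z(\mathfrak g)\subseteq V$.

**Lemma 3.1.** The set $Z(\mathfrak g)$ is defined over $\mathbb Q$, and each of its $\mathbb Q$-irreducible components satisfies (O1) and (O2).

**Proof.** We begin with the standard structure argument for closed subgroups of a countable sum of lines (cf. Ref. 16). Exhaust a linear complement of $\mathfrak g$ by finite-dimensional spaces $L_1\subseteq L_2\subseteq\cdots$. The group $\Lambda\cap L_l$ is closed and contains no line, so it is discrete. It is a direct summand of $\Lambda\cap L_{l+1}$, because the quotient is finitely generated and torsion-free. Extending bases successively, we obtain a $\mathbb Z$-basis of $\Lambda/\mathfrak g$ that is linearly independent over $\mathbb R$.

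Put $\mathfrak n=\mathfrak g\cap\mathbb Z[T]$. The subgroup $\mathbb Z[T]/\mathfrak n$ of $\Lambda/\mathfrak g$ is free, and the map
$$(\mathbb Z[T]/\mathfrak n)\otimes\mathbb R\to\mathbb R[T]/\mathfrak g$$
is injective. Thus $\mathfrak g=\mathfrak n\mathbb R[T]$, and $Z(\mathfrak g)$ is defined over $\mathbb Q$.

A minimal prime $\mathfrak p$ over $\mathfrak n$ is an associated prime. So $\mathbb Z[T]/\mathfrak p$ embeds as a module in $\mathbb Z[T]/\mathfrak n$ and is a free abelian group. Lemma 2.2 gives (O1).

Now let a real polynomial $P$ vanish on $(Z(\mathfrak g)\cap E)\cup Y$. By (4), there are $\gamma_l\in\mathfrak g$ with $\|P-\gamma_l\|_E\to0$. Since $P(P-\gamma_l)\in J$, we have $P\gamma_l\to P^2$ in $\tau$. Hence $P^2\in\mathfrak g$.

The set $(Z(\mathfrak g)\cap E)\cup Y$ is invariant under complex conjugation, so its Zariski closure is defined by real polynomials. We have just shown that this closure contains $Z(\mathfrak g)$. Consequently each complex irreducible component of $Z(\mathfrak g)$ either lies in $Y$ or meets $E$ in a Zariski dense subset. This proves (O2). □

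**Lemma 3.2.** If $\alpha$ has no obstruction, then $\mathfrak g+J=\mathbb R[T]$.

**Proof.** It suffices to show that $Z(\mathfrak g)\cap Y=\emptyset$. If some $\alpha_i$ is algebraic, Lemma 3.1 gives $Z(\mathfrak g)=\emptyset$.

Suppose that all $\alpha_i$ are transcendental. Lemma 3.1 gives $\dim Z(\mathfrak g)\le1$. A curve defined over $\overline{\mathbb Q}$ cannot lie in a hyperplane $\xi_i=\alpha_i$. Hence $Z(\mathfrak g)\cap Y$ is finite, and $\mathbb R[T]/(\mathfrak g+J)$ is finite-dimensional.

Fix $j$. We will find a nonzero element of $\mathbb Z[T_j]$ in $\mathfrak g$. Once this is done for every $j$, all points of $Z(\mathfrak g)$ have algebraic coordinates, and none of them lies in $Y$.

Choose $D\in\mathbb R[T_j]\cap(\mathfrak g+J)$ of degree $r\ge1$. On $\mathbb R[T_j]$ consider the submultiplicative norm
$$\|P\|_*=\|P\|_{[0,1]}+|P\bmod D|,$$
where $|\cdot|$ is an algebra norm on $\mathbb R[T_j]/(D)$.

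Fekete's theorem (see Ref. 12) states that a compact subset of $\mathbb C$, symmetric about the real axis and of transfinite diameter less than $1$, admits a nonzero integer polynomial of modulus less than $1$ on it. The union of $[0,1]$ with the roots of $D$ has transfinite diameter $1/4$. Let $s\in\mathbb Z[T_j]$ be such a polynomial for this set. It is nonconstant, and the spectral radius formula gives $\sum_l\|s^l\|_*<\infty$.

*Step 1: for every real $c$, the polynomial $cs^r$ is a $\|\cdot\|_*$-limit of integer polynomials.*

Let $l>r$. The powers $s^l$ and $s^r$ generate the same ideal in the $r$-dimensional algebra $\mathbb R[T_j]/(D)$. So $D$ divides $cs^r-s^lA_0$ for some real polynomial $A_0$. This difference vanishes at all zeros of $sD$. By (4), it can be approximated uniformly on $[0,1]$ by multiples of $s^lD$. Hence $\|cs^r-s^lA\|_*<1/l$ for some real polynomial $A$.

Write $s^lA$ as a finite sum $\sum_{e\ge l}A_es^e$ with $\deg A_e<\deg s$, and round the coefficients of each $A_e$ to integers. The error is at most a fixed constant times $\sum_{e\ge l}\|s^e\|_*$, which tends to $0$.

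*Step 2: if $\|P_l\|_*\to0$, then $P_l-\gamma_l\to0$ in $\tau$ for suitable $\gamma_l\in\mathfrak g$.*

Write $P_l=DS_l+U_l$ with $\deg U_l<r$. Then $U_l\to0$ coefficientwise, hence in $\tau$, and $\|DS_l\|_E\to0$.

Write $D=\gamma+y$ with $\gamma\in\mathfrak g$ and $y\in J$. The polynomial $yS_l$ vanishes on $Y$ and equals $DS_l$ on $Z(\mathfrak g)$. It therefore tends to $0$ uniformly on $E\cap Z(\mathfrak gJ)$. By (4), there are $\gamma_l'\in\mathfrak gJ$ with $\|yS_l-\gamma_l'\|_E\to0$. These differences lie in $J$, so they tend to $0$ in $\tau$. Take $\gamma_l=\gamma S_l+\gamma_l'$.

The two steps show that $cs^r\in\Lambda$ for every real $c$. Thus $s^r\in\mathfrak g$, as required. □

### 3.2. A simultaneous convexity inequality

**Lemma 3.3.** Suppose that $\alpha$ has no obstruction. For $i=1,\dots,m$, let $\varphi_i:H\to\mathbb R$ be $\alpha_i$-convex with $\varphi_i(0)=\varphi_i(1)=0$. For every $\lambda\in(0,1)$ and $\varepsilon>0$ there is $z\in H$ such that
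$$\max\{|z-\lambda|,\varphi_1(z),\dots,\varphi_m(z)\}<\varepsilon.$$

**Proof.** Consider the affine functions $A$ on $\mathbb R[T]$ that are constant on the cosets of $J$ and satisfy $A(P)\le\varphi_i(P(\alpha))$ for all $P\in\mathcal H$. Let $\Phi_i$ be their supremum.

The tuple $u^0$ with $u_j^0=(1-t_j)^m$ is admissible on $\mathbb I$, since $t(1-t)^m\le1/(m+1)$ on $[0,1]$. By Lemma 2.5, the family defining $\Phi_i$ is therefore nonempty. The same lemma gives
$$\Phi_i(\pi(u))=\varphi_i(\pi(u)(\alpha))\quad\text{for all }u\in\mathbb Z[T]^m\text{ admissible on }E.\tag{5}$$

The function $\Phi_i$ is convex and finite on $\operatorname{conv}\mathcal H$. At the constant polynomial $\lambda$ we have $\Phi_i(\lambda)\le0$. By (3), for each $P$ the convex function $c\mapsto\Phi_i(\lambda+cP)$ is finite near $0$, hence continuous there. Consequently
$$\mathcal U=\{P\in\mathbb R[T]:|P(\alpha)|<\varepsilon,\ \Phi_i(\lambda+P)<\varepsilon\ \ \forall i\}$$
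is convex and absorbing. Since $\alpha\in Y$, we also have $\mathcal U+J=\mathcal U$. The gauge of $\mathcal U\cap(-\mathcal U)$ is a seminorm vanishing on $J$. Thus $\mathcal U$ is a $\tau$-neighbourhood of $0$.

We next construct $u^*\in\Lambda^m$, admissible on $\mathbb I$, with $\pi(u^*)=\lambda$ on $Y$. The $t_i$ have no common zero on $Y$, so there are real polynomials $c_i$ with $\sum t_ic_i=1$ on $Y$. Choose a real polynomial $w$ close to $\lambda/\sum_jt_j$ on the compact set $Y\cap\mathbb I$, and put
$$u_i^1=w+c_i\Big(\lambda-w\sum_jt_j\Big).$$
Then $\pi(u^1)=\lambda$ on $Y$. If the approximation is close enough, $u^1$ is admissible on $Y\cap\mathbb I$.

By Lemma 3.2, some $\gamma\in\mathfrak g$ equals $1$ on $Y$. The tuple $u^2=u^0+\gamma(u^1-u^0)$ equals $u^0$ on $Z(\mathfrak g)$ and $u^1$ on $Y$. Apply Lemma 2.3 to $u^2$, with $Q$ the sum of the squares of generators of $\mathfrak gJ$. The resulting tuple $u^*$ is admissible on $\mathbb I$, equals $u^1$ on $Y$, and lies in $u^0+\mathfrak g^m\subseteq\Lambda^m$.

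Choose $u\in\mathbb Z[T]^m$ so close to $u^*$ in $\tau$ that $u$ is admissible on $E$ and $\pi(u)-\pi(u^*)\in\mathcal U$. Then $\pi(u)-\lambda\in\mathcal U$. By Lemma 2.4 and (5), the point $z=\pi(u)(\alpha)$ has the required properties. □

### 3.3. The effect of an obstruction

**Lemma 3.4.** Suppose that $\alpha$ has an obstruction $W$. Then there are $\lambda\in(0,1)$, $\eta>0$ and $\alpha_i$-convex functions $\varphi_i:H\to[0,\infty)$, vanishing at $0$ and $1$, such that
$$\max\{|z-\lambda|,\varphi_1(z),\dots,\varphi_m(z)\}\ge\eta\qquad\forall z\in H.\tag{6}$$

**Proof.** We use the notation of Section 2.2. Let
$$\rho=(\rho_1,\dots,\rho_m):B\otimes\mathbb R\to R:=R_1\oplus\dots\oplus R_m$$
be the natural map. Through $\mathbb Z[\alpha]=\mathbb Z[T]/\mathfrak a\to B$ it defines an additive map on $\mathbb Z[\alpha]$, also written $\rho$. This map satisfies $\rho_i(\alpha_iz)=\alpha_i\rho_i(z)$. By (O3) and Lemma 2.1(i), $\rho(1)\ne0$.

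Let $L\subseteq R$ be a finite-dimensional subspace, and put $M=\{b\in B\otimes\mathbb Q:\rho(b)\in L\}$. We claim that $\dim_{\mathbb Q}M<\infty$. If some $\alpha_i$ is algebraic, Lemma 2.1(i) gives
$$\dim_{\mathbb Q}M\le[\mathbb Q(\alpha_i):\mathbb Q]\dim L.$$

Otherwise $\dim W\ge2$, so two coordinates $\beta_i,\beta_j$ are algebraically independent. By Lemma 2.1(i), the spans of $M$ over $\mathbb Q(\beta_i)$ and over $\mathbb Q(\beta_j)$ are finite-dimensional. Expand finite generating sets of both spans in a basis of $F$ over $\mathbb Q(\beta_i,\beta_j)$. Only finitely many basis vectors occur, and the coefficients have a common denominator $d\in\mathbb Q[\beta_i,\beta_j]$.

For $b\in M$, every coefficient of $db$ then lies in
$$\mathbb Q(\beta_i)[\beta_j]\cap\mathbb Q(\beta_j)[\beta_i]=\mathbb Q[\beta_i,\beta_j].$$
The first span bounds its degree in $\beta_j$, and the second bounds its degree in $\beta_i$, independently of $b$. This proves the claim.

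By (O1) and Lemma 2.2, $B$ is free. Hence $M\cap B$ is a lattice in $M\otimes\mathbb R$. Fix a norm $|\cdot|$ on $L$. By (O2) and Lemma 2.1,
$$b\mapsto\|b\|_{W\cap E}+|\rho(b)|$$
is a norm on $M\otimes\mathbb R$. The image in $B$ of any $z\in H$ satisfies $\|b\|_{W\cap E}\le1$. So every bounded subset of $L$ contains only finitely many points of $\rho(H)$. In particular, $\rho(H)\cap L$ is closed.

Since $H$ is countable, we can choose $\lambda\in(0,1)$ such that $S=\rho(H)-\lambda\rho(1)$ does not contain $0$. The set $S$ meets every finite-dimensional subspace in a closed set.

Let $e_1,e_2,\dots$ be a finite or countable basis of $R$ made up of bases of the $R_i$. By compactness, we can successively choose $\varepsilon_l>0$ so that every box $\sum_{l\le N}[-\varepsilon_l,\varepsilon_l]e_l$ misses $S$. The norm
$$\Big\|\sum a_le_l\Big\|=\max_l|a_l|/\varepsilon_l$$
then exceeds $1$ on $S$. Put
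$$\varphi_i(z)=\|\rho_i(z)-z\rho_i(1)\|.$$
The map inside the norm is additive, commutes with multiplication by $\alpha_i$, and vanishes at $0$ and $1$. Thus $\varphi_i$ is $\alpha_i$-convex and vanishes at $0$ and $1$. Finally,
$$1<\|\rho(z)-\lambda\rho(1)\|\le\max_i\varphi_i(z)+|z-\lambda|\,\|\rho(1)\|.$$
So (6) holds with $\eta=1/(1+\|\rho(1)\|)$. □

### 3.4. The duality theorem

**Theorem 3.1.** For $\alpha\in(0,1)^m$, the following are equivalent.

(a) $\alpha$ has no obstruction.

(b) For every problem of type $\alpha$, the closure of $(f,g)(X)+[0,\infty)\times C$ is convex.

(c) Every problem of type $\alpha$ satisfying (1) has $v(P)=v(D_L)$, and $(D_L)$ has an optimal solution if this value is finite.

(d) Every problem of type $\alpha$ satisfying (1) has $v(D_F)=v(D_{FL})$.

If $\alpha$ has an obstruction, then $m\ge2$, and $v(D_L)<v(P)$ for some strictly feasible problem on $H$ with an $\alpha_1$-convex objective and $m-1$ scalar constraints having the constants $\alpha_2,\dots,\alpha_m$.

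**Proof.** Write $S=(f,g)(X)+[0,\infty)\times C$.

*(a) ⇒ (b).* For this implication, include $f$ in the block $g_j$ with the same constant, enlarging $C_j$ by the factor $[0,\infty)$. Given $x,y\in X$, define for $z\in H$
$$\varphi_i(z)=\operatorname{dist}\big(g_i(zx+(1-z)y)-zg_i(x)-(1-z)g_i(y),\ -C_i\big).$$
The distance to $-C_i$ is convex and increasing for the order given by $C_i$. Hence $\varphi_i$ is $\alpha_i$-convex, and it vanishes at $0$ and $1$. Lemma 3.3 shows that every convex combination of the images of $x$ and $y$ lies in $\operatorname{cl}S$. Therefore $\operatorname{cl}S$ is convex.

*(b) ⇒ (c).* This is the usual separation argument (cf. Refs. 5 and 6). We may assume that $v(P)$ is finite. In $\mathbb R\times\operatorname{lin}(C)$, the open convex set $(-\infty,v(P))\times(-\operatorname{ri}C)$ misses $S$, hence also $\operatorname{cl}S$. Separation gives a nonzero pair $(\mu,q)$, with $\mu\ge0$ and $q\in C^*\cap\operatorname{lin}(C)$, such that
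$$\mu f(x)+q^Tg(x)\ge\mu\,v(P)\qquad\forall x\in X.$$
If $\mu=0$, then $q\ne0$ and $q^Tg(\hat x)<0$, a contradiction. Thus $q/\mu$ solves $(D_L)$ with value $v(P)$.

*(c) ⇒ (d).* As in Theorem 3.1 of Ref. 3, we use linear objectives. Applying (c) to $p^Tx$ gives
$$\sup_{q\in C^*}\inf_{x\in X}[p^Tx+q^Tg(x)]=\inf_{x\in G}p^Tx.$$
Subtract $f^*(p)$ and take the supremum over $p$.

*(d) ⇒ (a).* Suppose that there is an obstruction, and take $\lambda,\eta,\varphi_i$ from Lemma 3.4. On $X=H$ put
$$f(z)=z,\qquad g_i(z)=\lambda-z+\varphi_i(z),\quad i=1,\dots,m.$$
The point $1$ is strictly feasible. A feasible $z$ satisfies $0\le\varphi_i(z)\le z-\lambda$ for every $i$, so $z\ge\lambda+\eta$ by (6). Taking $p=1$ gives $v(D_F)\ge\lambda+\eta$.

For any multiplier, the average of the Lagrangian at $1$ and $0$, with weights $\lambda$ and $1-\lambda$, equals $\lambda$. Hence $v(D_{FL})\le v(D_L)\le\lambda$, and (d) fails.

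*The last assertion.* If $m=1$, then $\varphi_1\le0$ on the dense set $H$ by induction, which contradicts (6). So $m\ge2$. Consider
$$\inf\{z+\varphi_1(z):\ z\in H,\ \lambda-z+\varphi_i(z)\le0,\ i=2,\dots,m\}.\tag{7}$$
Again $1$ is strictly feasible, and the same average gives $v(D_L)\le\lambda$. If a feasible $z$ has objective value $\lambda+r$, then $z-\lambda$ and all $\varphi_i(z)$ lie in $[0,r]$. By (6), $r\ge\eta$. □

**Remark 3.1.** A tuple containing a rational constant has no obstruction, because (O1) fails. For convex $X$ we can always append the constant $1/2$ and the constraint $-1\le0$, in agreement with Kuhn's theorem. That theorem, applied to $f$ and to the functions $q^Tg$ with $q\in C^*$, also shows that the disjoint sets of constants mentioned in Remark 3.2 of Ref. 3 require a nonconvex domain. Example 3.2 below gives an instance.

### 3.5. Consequences and examples

We say that $\alpha$ *permits a gap* if $v(D_L)<v(P)$ for some problem of type $\alpha$ satisfying (1).

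**Corollary 3.1.** A tuple of algebraic numbers in $(0,1)$ permits a gap if and only if both of the following hold:

(i) all $\alpha_i$ are algebraic integers;

(ii) every embedding $\mathbb Q(\alpha)\to\mathbb C$ either fixes some $\alpha_i$ or maps all $\alpha_i$ into $(0,1)$.

**Proof.** Here $V$ is the finite set of conjugates of $\alpha$, so the only candidate is $W=V$. Condition (O3) holds, and (O1) and (O2) become (i) and (ii). □

**Example 3.1.** Let $m\ge3$ be odd, and let $p_1,\dots,p_{m-1}$ be distinct primes. Take as constants the fractional parts of
$$\sqrt{p_1},\ \dots,\ \sqrt{p_{m-1}},\ \sqrt{p_1\cdots p_{m-1}}.$$
An embedding that changes the signs of the first $m-1$ roots fixes the last one. So this tuple permits a gap.

For any nonempty proper subfamily, some embedding changes all the signs and sends the constants to negative numbers. So no proper subfamily permits a gap. Testing subfamilies of bounded size therefore cannot establish strong duality.

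The *covering number* $\sigma(\Gamma)$ of a finite group is the least number of proper subgroups whose union is $\Gamma$. It is infinite exactly when $\Gamma$ is cyclic.

**Theorem 3.2.** Let $K\subset\mathbb R$ be a finite Galois extension of $\mathbb Q$ with group $\Gamma\ne\{1\}$, and let $X=\mathcal O_K^{\,n}$ with $n\ge1$. Consider strictly feasible problems on $X$ with a nearly convex objective and $k\ge1$ nearly convex scalar constraints, the constants being arbitrary. All these problems have $v(P)=v(D_L)$ if and only if $k+1<\sigma(\Gamma)$.

**Proof.** The possible constants are the elements of $\mathcal O_K\cap(0,1)$. They are irrational, so their stabilizers in $\Gamma$ are proper subgroups.

Suppose that a problem with constants $\alpha_1,\dots,\alpha_{k+1}$ has a gap. By Dirichlet's unit theorem, there is a unit $\omega\in(0,1)$ all of whose other conjugates exceed $1$. Append the constant $\omega$ and the constraint $-1\le0$; the gap remains. By Corollary 3.1, every element of $\Gamma\setminus\{1\}$ fixes one of $\alpha_1,\dots,\alpha_{k+1}$. Their stabilizers therefore cover $\Gamma$, and $\sigma(\Gamma)\le k+1$.

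Conversely, let proper subgroups $\Gamma_1,\dots,\Gamma_{k+1}$ cover $\Gamma$, with repetitions allowed. By using only the first coordinate, we may assume $n=1$. Choose an algebraic integer $\alpha_i\in(0,1)$ fixed by $\Gamma_i$. The function
$$\varphi_i(z)=\max_{\gamma\in\Gamma_i}|\gamma z-z|$$
is $\alpha_i$-convex on $\mathcal O_K$ and vanishes at $0$ and $1$. Form problem (7) on $\mathcal O_K$ with $m=k+1$ and $\lambda=1/2$. It is strictly feasible, and $v(D_L)\le1/2$.

If a feasible $z$ has objective value $1/2+r$, then $z-1/2$ and all $\varphi_i(z)$ lie in $[0,r]$. Hence $|\gamma(2z-1)|\le4r$ for every $\gamma\in\Gamma$. The nonzero algebraic integer $2z-1$ has norm of modulus at least $1$, so $r\ge1/4$. Thus $v(P)\ge3/4$. □

For $K=\mathbb Q(\sqrt2,\sqrt3)$, two constraints suffice to produce a gap. For a cyclic field no finite number suffices. Tomkinson (Ref. 17) proved that no group has covering number $7$. Hence, on these domains, strong duality for all problems with five constraints implies it for all problems with six. Further excluded covering numbers are listed in Ref. 18.

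**Corollary 3.2.** Suppose that $\mathbb Q(\alpha)$ contains no irrational algebraic number. Then $\alpha$ permits a gap if and only if $\mathbb Q(\alpha)$ has transcendence degree at least $2$ and $\mathbb Z[\alpha]\cap\mathbb Q=\mathbb Z$.

**Proof.** If $\mathbb Z[\alpha]$ contains a rational number that is not an integer, there is no homomorphism $\mathbb Z[\alpha]\to\overline{\mathbb Z}$. Then (O1) fails for every $W$.

Assume that $\mathbb Z[\alpha]\cap\mathbb Q=\mathbb Z$. All $\alpha_i$ are then transcendental, so (O3) requires $\dim V\ge2$. We show that in this case $V$ itself is an obstruction.

The variety $V$ is absolutely irreducible. The point $\alpha$ is generic over $\mathbb Q$, hence nonsingular, and it lies in the interior of $\mathbb I$. So $E$ contains a real manifold of dimension $\dim V$, which gives (O2).

No prime number is invertible in $\mathbb Z[\alpha]$, hence none is invertible in its integral closure. That closure therefore meets $\mathbb Q$ in $\mathbb Z$, and Lemma 2.2 gives (O1). □

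**Example 3.2.** Let $s,t\in(1/4,1/2)$ be algebraically independent. By Corollary 3.2, the triple $(s,t,1-s-t)$ permits a gap, while $(s,t,3/2-s-t)$ does not.

Now take $\alpha=(s,t,s+\sqrt2-1)$. The variety $V$ consists of the two planes $\xi_3-\xi_1=-1\pm\sqrt2$, and it satisfies (O1) and (O3). Every nonempty algebraic subset defined over $\mathbb Q$ has a component in the plane with the minus sign. This component misses $\mathbb I$. It is defined over $\overline{\mathbb Q}$, so it does not lie in $Y$. Thus (O2) always fails, and strong duality holds under (1).

This conclusion cannot be obtained by passing to a common constant. On $X=\mathbb Z[\alpha]$, take the restrictions of a $\mathbb Q(s)$-linear projection $\mathbb R\to\mathbb Q(s)$ and a $\mathbb Q(t)$-linear projection $\mathbb R\to\mathbb Q(t)$. They are $s$-convex and $t$-convex, respectively. An additive $c$-convex function $h$ on $X$ satisfies $h(c)=c\,h(1)$. A common constant would therefore lie in $\mathbb Q(s)\cap\mathbb Q(t)\cap X=\mathbb Z$, which is impossible.

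## 4. Conclusions

For any finite number of nearly convexity constants on a common domain, Theorem 3.1 determines when the Slater condition guarantees $v(P)=v(D_L)$ and $v(D_F)=v(D_{FL})$. Both guarantees have the same criterion. In particular, the theorem identifies exactly the tuples for which Theorem 3.1 of Ref. 3 extends to constraints with separate constants. On rings of integers of real Galois fields, Theorem 3.2 computes the number of constraints at which duality first fails.

The remaining equality $v(P)=v(D_F)$ needs further regularity even for the constant $1/2$. For a discontinuous additive $f$ on $X=\mathbb R$ and $g=-f-1$, the Slater condition holds, but $v(P)=-1$ and $v(D_F)=-\infty$.
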